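# Decomposition and isomorphic classification of generating spaces of Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonsupport point $u$ of the positive cone of a Banach lattice $X$ generates a Banach space $X_u$ in which the cone has interior points. Cheng and Mao identified $X_u$ with $\ell_\infty$ or $L_\infty$ for unconditional bases and $L_p$-spaces, and stated the same for all separable Banach lattices. That statement holds exactly in the order continuous case, and we prove what replaces it in general. Every operator from $X_u$ into a space without a copy of $\ell_\infty$ splits into a part controlled by the norm of $X$ and a part which factors through an $L_\infty$-space. For separable lattices, it follows that isomorphic generating spaces become, after adding $L_\infty$, isomorphic by a map which also respects the original norms on bounded sets. As an application, we show that isomorphism of these generating spaces is a complete analytic equivalence relation.

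## 1 Introduction

The ordering cones met in infinite dimensional optimization seldom have interior points, but they usually have nonsupport points. To a nonsupport point $u$ of a closed convex set $C\subset X$, Cheng and Mao [4] attach the *generating space* $X_u$, whose unit ball is $(C-u)\cap(u-C)$. Conditions of Slater type can then be applied in $X_u$, and the resulting multipliers lie in $X_u^*$. It is therefore important to know what $X_u$ is.

The main representation results of [4] concern $C=X^+$. They give $X_u\cong\ell_\infty$ for the cone of an unconditional basis, and $X_u\cong L_\infty(\mu)$ for $X=L_p(\mu)$. Assertion (4) in the introduction of [4] extends this to all separable Banach lattices. It cannot hold as stated, since $X_u=X$ for $X=C[0,1]$. Assertion (2) there is a criterion for two generating spaces to be isomorphic. What is proved in [4, Section 3] is a criterion for two generating spaces of one cone to coincide as subspaces. Thus the following questions remain.

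**Problem 1.1.** Let $X$ be a Banach lattice and $u$ a nonsupport point of $X^+$.

I. What survives of the representation of $X_u$ as an $L_\infty$-space?

II. When are the generating spaces of two separable Banach lattices isomorphic, and can they be classified?

If $X$ is separable and $X^+$ has interior points, then $X_u$ is a separable $C(K)$-space. These are classified by the theorems of Milutin and Bessaga–Pełczyński (see [1, Chapter 4]). For cones with empty interior, the closest earlier work is that of Avilés, Martínez-Cervantes, Rueda Zoca and Tradacete [2]. They study the compact spaces $K$ with $X_u=C(K)$, and show among other things that the nonmetrizable ones contain $\beta\mathbb N$. Our examples are related to the spaces $c_{0,\mathcal I}$ of bounded sequences which tend to zero along an ideal $\mathcal I$. Leonetti [10] showed that $c_{0,\mathcal I}\not\simeq\ell_\infty$ for meager $\mathcal I$. Rincón-Villamizar and Uzcátegui [13] classified these spaces isometrically and raised the isomorphic question.

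After the preliminaries in Section 2, we prove the following results in Sections 3–6.

*(1) For every Banach lattice $X$, each operator from $X_u$ into a space without a copy of $\ell_\infty$ is the sum of an operator which is continuous on $[-u,u]$ for the norm of $X$ and an operator which factors through some $L_\infty(\nu)$ (Theorem 3.2).*

*(2) If $X,Y$ are separable and their cones have empty interior, then $X_u\simeq Y_v$ if and only if some isomorphism from $X_u\oplus L_\infty$ onto $Y_v\oplus L_\infty$ is, together with its inverse, continuous on bounded sets for the norms of $X\oplus L_1$ and $Y\oplus L_1$ (Theorem 4.2).*

*(3) Isomorphism of the generating spaces of separable Banach lattices is a complete analytic equivalence relation. This complexity is already attained by lattices obtained by adding one dimension to a lattice given by an unconditional basis (Theorem 6.2).*

Result (1) extends the theorems of Yosida–Hewitt, Phillips and Grothendieck on $L_\infty^*$ (see [6, 8]) to all lattice generating spaces. For $X=C_0(\Omega)$ it is related to Conway's work [5] on the strict topology. In (3), even analyticity needs an argument, because the spaces are in general nonseparable. The lower bound uses the tree method of Ferenczi, Louveau and Rosendal [7]. The use of widely separated scales is borrowed from Louveau and Veličković [12]. The selection in Step 4 of Theorem 5.2 is modelled on Dragilev's argument for bases of nuclear spaces (see [3]).

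All spaces are real, and operators are bounded and linear. We write $\simeq$ for isomorphism and $\cong$ for linear isometry. The spaces $L_1$ and $L_\infty$ are taken over $[0,1]$, and $\omega=\{0,1,2,\dots\}$.

## 2 Preliminaries

A point of a closed convex set $C$ is a *nonsupport point* if no nonzero continuous functional attains its maximum over $C$ there. The set of these points is denoted by $C_N$.

Let $X$ be a Banach lattice and $u\in X^+$. Then $u\in(X^+)_N$ if and only if $X_u=\bigcup_n n[-u,u]$ is dense in $X$ [15, II.6.3]. With unit ball $[-u,u]$, the space $X_u$ is order isometric to some $C(K)$, and $u$ corresponds to $1$ [15, II.7]. We make this identification, so that $X_u^*=M(K)$. We write $\|\cdot\|_\infty$ for the norm of $X_u$ and $\|\cdot\|$ for that of $X$. In $X_u$, the word *bounded* always refers to $\|\cdot\|_\infty$. From now on $u\in(X^+)_N$ and $v\in(Y^+)_N$.

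**Definition 2.1.** i) An operator from $X_u$ into a Banach space is *$X$-continuous* if it maps bounded $\|\cdot\|$-null sequences to norm null sequences. Equivalently, it is uniformly $\|\cdot\|$-continuous on bounded sets.

ii) An operator $X_u\to Y_v$ is *strict* if it is $X$-continuous as an operator into $Y$. A *strict isomorphism* is a strict operator with a strict inverse.

For a finite measure $\nu$, we regard $L_\infty(\nu)$ as a generating space of $L_1(\nu)$, and $X_u\oplus L_\infty(\nu)$ as the generating space of $X\oplus L_1(\nu)$ at $(u,1)$.

The following facts are classical; see [1, 6].

**Lemma 2.2.** i) (Rosenthal [14]) *If $T:\ell_\infty\to W$ satisfies $\inf_n\|Te_n\|>0$, then $W$ contains a copy of $\ell_\infty$.*

ii) (Grothendieck [8]; Bartle–Dunford–Schwartz) *A bounded set $H\subset M(K)$ is relatively weakly compact if and only if $\sup_{\mu\in H}|\mu(f_n)|\to0$ for every bounded disjoint sequence $(f_n)$ in $C(K)$. In that case $H$ is a uniformly integrable subset of $L_1(\nu)$ for some $\nu\ge0$ in the band generated by $H$.*

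iii) *The space $\ell_\infty$ is injective. For a finite measure $\mu$, every operator from $L_\infty(\mu)$ into a separable space is weakly compact. If $L_1(\mu)$ is separable, then $L_1(\mu)\oplus L_1\simeq L_1$. If it is also infinite dimensional, then $L_\infty(\mu)\simeq\ell_\infty$.*

Let $\Gamma$ be the set of pairs $(a,s)$ with $a\in\{0,1\}^k$ and $s\in\omega^k$ for some $k\in\omega$. A *tree* is a set $\tau\subset\Gamma$ closed under initial segments. Put
$$A(\tau)=\{x\in\{0,1\}^\omega:\ \exists\beta\in\omega^\omega\ \forall k\ \ (x|k,\beta|k)\in\tau\}.$$
Write $\tau\le\tau'$ if there is $\alpha\in\omega^\omega$ such that $(a,s+\alpha|k)\in\tau'$ whenever $(a,s)\in\tau$ has length $k$. Write $\tau\equiv\tau'$ if $\tau\le\tau'\le\tau$.

An equivalence relation $E$ on a Polish space is *Borel reducible* to another one, $E'$, if some Borel map $\varphi$ satisfies $xEy\Leftrightarrow\varphi(x)E'\varphi(y)$. An analytic equivalence relation is *complete analytic* if every analytic equivalence relation is Borel reducible to it.

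**Theorem 2.3** ([7, Theorem 11(ii)]). *For every analytic equivalence relation $E$ on a Polish space there is a Borel map $x\mapsto\tau_x$ into the infinite trees such that $\tau_x\equiv\tau_y$ if $xEy$, and $A(\tau_x)\ne A(\tau_y)$ otherwise.*

## 3 A decomposition theorem

In this section $X$ is an arbitrary Banach lattice. By restriction, $X^*\subset M(K)$. The formula
$$|\mu|(|f|)=\sup\{\mu(g):g\in C(K),\ |g|\le|f|\}\tag{3.1}$$
shows that $X^*$ is an order ideal of $M(K)$. Its norm closure $R$ is a closed ideal of an $L_1$-space, hence a projection band. Let $S$ be the complementary band, and call its members *singular*. Every $\mu\in M(K)$ splits as $\mu=\mu^r+\mu^s\in R\oplus_1S$. For $\nu\in S^+$ put
$$\|f\|_\nu=\|f\|+\nu(|f|),\qquad f\in X_u.$$

**Lemma 3.1.** *Let $\nu\in S^+$.*

i) *The set $\{(f,f):f\in[-u,u]\}$ is dense in the unit ball of $X_u\oplus L_\infty(\nu)$ for the norm of $X\oplus L_1(\nu)$.*

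ii) *There are $h_k\in[0,u]$ with $\|h_k\|\to0$ and $\nu(1-h_k)\to0$.*

iii) *$R$ is the set of $X$-continuous functionals on $X_u$.*

iv) *If an operator $T:X_u\to W$ is $\|\cdot\|_\nu$-continuous on bounded sets, then there is a unique $(X\oplus L_1(\nu))$-continuous operator $\widetilde T:X_u\oplus L_\infty(\nu)\to W$ with $\widetilde T(f,f)=Tf$.*

*Proof.* i) Suppose that $(x^*,\phi)\in X^*\oplus L_\infty(\nu)$ annihilates all pairs $(f,f)$ with $f\in X_u$. Then $x^*=-\phi\nu\in R\cap S=\{0\}$. So these pairs are dense in $X\oplus L_1(\nu)$. Now apply the truncation $f\mapsto(f\wedge1)\vee(-1)$.

ii) Approximate $(0,1)$ as in i) and take absolute values.

iii) A member of $R$ is a uniform limit on $[-u,u]$ of members of $X^*$, so it is $X$-continuous. If $\mu$ is $X$-continuous, then so is $\mu^s=\mu-\mu^r$. Applying ii) to $|\mu^s|$ gives $\mu^s(f)=\lim_k\mu^s(h_kf)=0$ for all $f$.

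iv) This follows from i) and uniform continuity on bounded sets. ∎

**Theorem 3.2 (Decomposition theorem).** *Let $W$ be a Banach space containing no copy of $\ell_\infty$, and let $T:X_u\to W$ be an operator. Then there is $\nu\in S^+$ such that*

i) *$T$ is $\|\cdot\|_\nu$-continuous on bounded sets;*

ii) *$Tf=T_rf+T_sf$ for all $f\in X_u$, where $T_r:X_u\to W$ is $X$-continuous and $T_s:L_\infty(\nu)\to W$ is $L_1(\nu)$-continuous.*

*Moreover, $w^*T_r=(T^*w^*)^r$ and $w^*T_s=(T^*w^*)^s$ on $X_u$ for every $w^*\in W^*$.*

*Proof.* Assume $\|T\|\le1$ and put $H=T^*B_{W^*}$.

*Step 1. If $(f_n)\subset[-u,u]$ is disjoint and $\|f_n\|\to0$, then $\|Tf_n\|\to0$.*

Otherwise we may assume that $\sum\|f_n\|<\infty$ and $\inf\|Tf_n\|>0$. For $(a_n)\in B_{\ell_\infty}$ the series $\sum a_nf_n$ converges in $X$, and its partial sums lie in the closed set $[-u,u]$. Hence $(a_n)\mapsto T(\sum a_nf_n)$ is an operator on $\ell_\infty$. This contradicts Lemma 2.2 i).

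*Step 2. The set $H^s=\{\mu^s:\mu\in H\}$ is relatively weakly compact.*

Let $(f_n)\subset[-u,u]$ be disjoint, and let $\mu_n\in H$. By Lemma 3.1 ii) and iii), there are $h_n\in[0,u]$ with
$$\|h_n\|+|\mu_n^r|(h_n)+|\mu_n^s|(1-h_n)<1/n.$$
Then $|\mu_n^s(f_n)|\le|\mu_n(h_nf_n)|+1/n$, which tends to $0$ by Step 1. So Lemma 2.2 ii) applies. It also provides $\nu\in S^+$ such that
$$\sup_{\mu\in H}|\mu^s(f_n)|\to0\quad\text{whenever $(f_n)$ is bounded and }\nu(|f_n|)\to0.\tag{3.2}$$

*Step 3. If $(f_n)\subset[0,u]$ and $\|f_n\|\to0$, then $\sup_{\mu\in H}|\mu^r|(f_n)\to0$.*

For disjoint sequences this follows from Steps 1 and 2 and (3.1). In general, suppose that $\lambda_n(f_n)>3\varepsilon$, where $\lambda_n=|\mu_n^r|$ and $\mu_n\in H$. Each $\lambda_n$ is $X$-continuous. Passing to a subsequence, we may therefore assume that $\sum\|f_n\|<\infty$ and
$$\lambda_n(t_n)<\varepsilon,\qquad\text{where }\ t_n=u\wedge\varepsilon^{-1}\sum_{m>n}f_m\in[0,u].$$
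Here the series is summed in $X$. Put $g_n=(f_n-\varepsilon u-t_n)^+$. Let $m>n$. At a point of $K$ where $g_m>0$ we have $f_m>\varepsilon$, so $t_n=1$ and $g_n=0$ there. Thus $(g_n)$ is disjoint. But $\|g_n\|\to0$ and $\lambda_n(g_n)>\varepsilon$, which contradicts the disjoint case.

Step 3 and (3.2) prove i). For ii), take $\widetilde T$ from Lemma 3.1 iv), and put $T_rf=\widetilde T(f,0)$ and $T_sg=\widetilde T(0,g)$. Then $w^*T_r\in R$ by Lemma 3.1 iii). The functional $w^*T_s$ is countably additive, so it has a density in $L_1(\nu)\subset S$. This gives the last assertion. ∎

In particular, the limiting properties of multipliers in $L_\infty^*$ hold in every $X_u^*$.

**Corollary 3.3.** *If $\mu_n\to0$ weak\* in $X_u^*$, then $\mu_n^r\to0$ weak\* and $\mu_n^s\to0$ weakly.*

*Proof.* Apply Theorem 3.2 to $T=(\mu_n):X_u\to c_0$. Both $T_r$ and $T_s$ take values in $c_0$, so both sequences are weak\* null. By Step 2, $\{\mu_n^s\}$ is relatively weakly compact. ∎

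The next two statements are essentially known; compare [2] for the first. The second gives the exact range of assertion (4) of [4].

**Corollary 3.4.** i) *If $\operatorname{int}X^+=\emptyset$, then $X_u$ contains a copy of $\ell_\infty$, and $X_u\simeq X_u\oplus L_\infty$.*

ii) *For separable infinite dimensional $X$, the following are equivalent: $X$ is order continuous; $X_u\cong L_\infty(\mu)$ for a probability measure $\mu$; $X_u\simeq\ell_\infty$.*

*Proof.* i) Suppose that $X_u$ contains no copy of $\ell_\infty$, and apply Theorem 3.2 to the identity of $X_u$. For $x^*\in X^*$ we get $x^*T_s=(x^*)^s=0$ on $X_u$. So the identity equals $T_r$ and is $X$-continuous. The two norms are then equivalent on $X_u$, whence $X_u=X$ and $u\in\operatorname{int}X^+$. The second claim follows from Lemma 2.2 iii).

ii) If $X$ is order continuous, then it is a dense ideal of some $L_1(\mu)$, continuously embedded [11, 1.b.14]. This $L_1(\mu)$ is separable, and $f\mapsto f/u$ gives $X_u\cong L_\infty(\mu)\simeq\ell_\infty$. Conversely, either of the other two conditions makes $[-u,u]$ weakly compact in $X$, by Lemma 2.2 iii). For $x\ge0$ we have
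$$[0,x]\subset[0,nu]+\|(x-nu)^+\|B_X,\qquad \|(x-nu)^+\|\to0.$$
So all order intervals are weakly compact, which is equivalent to order continuity [15, II.5.10]. ∎

## 4 An equivalence theorem

In this section we show that the Banach space $X_u$ determines the topology of $X$ on its bounded sets, up to a summand $L_\infty$.

**Lemma 4.1.** *If $\nu$ is a finite measure and $L_1(\nu)$ is separable, then $L_\infty(\nu)\oplus L_\infty$ is strictly isomorphic to $L_\infty$.*

*Proof.* By Lemma 2.2 iii), it suffices to show that $V^*$ is strict for every operator $V$ between $L_1$-spaces of finite measures. We have $\|V^*g\|_1=\sup\{\int g\,Vh:|h|\le1\}$. The set $\{Vh:|h|\le1\}$ is weakly compact, hence uniformly integrable, and the claim follows. ∎

**Theorem 4.2 (Equivalence theorem).** *Let $X,Y$ be separable Banach lattices.*

i) *If $X_u\simeq Y_v$, then $X_u\oplus L_\infty$ and $Y_v\oplus L_\infty$ are strictly isomorphic.*

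ii) *The converse holds if $X^+$ and $Y^+$ have empty interior.*

*Proof.* Part ii) follows from Corollary 3.4 i). For i), let $T:X_u\to Y_v$ be an isomorphism.

Let $\lambda\ge0$ be a singular functional on $Y_v$. Neither $Y$ nor $L_1(\lambda)$ contains $\ell_\infty$. Apply Theorem 3.2 to $T$ as an operator into each of these spaces, and add the two measures obtained. This gives a singular $\nu\ge0$ such that $T$ is $\|\cdot\|_\nu$-to-$\|\cdot\|_\lambda$ continuous on bounded sets. We call this *$(\nu,\lambda)$-continuity*. The same argument applies to $T^{-1}$.

Starting from $\lambda_0=0$, choose positive singular $\nu_n$ and $\lambda_{n+1}$ so that $T$ is $(\nu_n,\lambda_n)$-continuous and $T^{-1}$ is $(\lambda_{n+1},\nu_n)$-continuous. Take $c_n>0$ so small that $\nu=\sum c_n\nu_n$ and $\lambda=\sum c_n\lambda_n$ converge in norm. Both sums are singular. A bounded sequence is $\|\cdot\|_\nu$-null if and only if it is $\|\cdot\|_{\nu_n}$-null for every $n$, and likewise for $\lambda$. Hence $T$ is $(\nu,\lambda)$-continuous and $T^{-1}$ is $(\lambda,\nu)$-continuous.

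By Lemma 3.1 iv), the map $(f,f)\mapsto(Tf,Tf)$ extends to an operator from $X_u\oplus L_\infty(\nu)$ into $Y\oplus L_1(\lambda)$. Since order intervals are closed, the extension is a strict operator
$$\widetilde T:X_u\oplus L_\infty(\nu)\to Y_v\oplus L_\infty(\lambda)$$
of norm at most $\|T\|$. By Lemma 3.1 i), the corresponding extension of $T^{-1}$ is its inverse.

It remains to make the measures separable. Let $\Sigma$ be a countably generated $\sigma$-algebra of Borel sets. The unit ball of $X_u\oplus L_\infty(\nu|_\Sigma)$ is separable in $X\oplus L_1(\nu)$. So $\widetilde T$ maps it into $Y_v\oplus L_\infty(\lambda|_{\Sigma'})$ for some countably generated $\Sigma'$. Apply this alternately to $\widetilde T$ and $\widetilde T^{-1}$, obtaining two increasing sequences of $\sigma$-algebras. Let $\Sigma_\infty$ and $\Sigma'_\infty$ be the $\sigma$-algebras they generate. By martingale convergence and strictness, $\widetilde T$ maps $X_u\oplus L_\infty(\nu|_{\Sigma_\infty})$ onto $Y_v\oplus L_\infty(\lambda|_{\Sigma'_\infty})$. Add $L_\infty$ to both sides and apply Lemma 4.1. ∎

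**Remark 4.3.** The summand $L_\infty$ cannot be omitted. For $X=\ell_1$ and $Y=L_1$ the generating spaces are isomorphic. They are not strictly isomorphic, because $[-u,u]$ is compact in $\ell_1$ while $[-v,v]$ is not compact in $L_1$.

## 5 Examples of generating spaces

In this section we attach a generating space to each infinite tree $\tau$, and show that its isomorphism type determines $A(\tau)$.

Fix an injection $N$ from the finite binary sequences into the positive integers, and put $\rho_a=2^{N(a)!}$. For $\gamma=(a,s)\in\Gamma$ of length $k$ and for $j\in\omega$, let
$$d_j(s)=\max\Big\{l\le k:\sum_{i<l}(1+s(i))\le j\Big\},\qquad m_j(\gamma)=\rho_a^{\,k-d_j(s)}.$$
Thus $0\le d_j(s)\le j$, and $m_j(\gamma)$ is nonincreasing in $j$. Choose pairwise disjoint sets $I_\gamma$ with $|I_\gamma|=m_0(\gamma)=\rho_a^k$. For $G\subset\Gamma$ write $I(G)=\bigcup_{\gamma\in G}I_\gamma$.

Let $\tau$ be an infinite tree and $f:I(\tau)\to\mathbb R$. For $\gamma\in\tau$, let $q_{j,\gamma}(f)$ be the largest mean of $|f|$ over a subset of $I_\gamma$ with $m_j(\gamma)$ elements. These are lattice seminorms, nondecreasing in $j$. Put
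$$\|f\|_\gamma=\sum_{j\ge0}2^{-j-1}q_{j,\gamma}(f),\qquad\|f\|=\sup_{\gamma\in\tau}\|f\|_\gamma,\qquad q_j(f)=\sup_{\gamma\in\tau}q_{j,\gamma}(f).$$
Then $\|1\|_\gamma=1$, and
$$2^{-j-1}q_j(f)\le\|f\|\le q_j(f)+2^{-j-1}\|f\|_\infty.\tag{5.1}$$

Define
$$X_\tau^0=\{f:(\|f\|_\gamma)_\gamma\in c_0(\tau)\},\qquad X_\tau=X_\tau^0\oplus\mathbb R1.$$
The unit vectors $e_n$, $n\in I(\tau)$, form an unconditional basis of $X_\tau^0$. Since $\big||f+t1|-|t|1\big|\le|f|$, the space $X_\tau$ is a separable Banach lattice under $\|\cdot\|$ and the pointwise order. Its bounded members are dense, so $1$ is a nonsupport point of its cone. The generating space at $1$ is
$$Z_\tau=X_\tau\cap\ell_\infty(I(\tau))=Z_\tau^0\oplus\mathbb R1,\qquad\text{where }Z_\tau^0=X_\tau^0\cap\ell_\infty(I(\tau)).$$
This splitting is continuous for both norms. The space $Z_\tau^0$ is an ideal of $\ell_\infty(I(\tau))$. A bounded $f$ belongs to it if and only if $(q_{j,\gamma}(f))_\gamma\in c_0(\tau)$ for every $j$.

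**Lemma 5.1.** *If $\tau\equiv\tau'$, then $Z_\tau\cong Z_{\tau'}$.*

*Proof.* The two maps of the form $(a,s)\mapsto(a,s+\alpha|k)$ which witness $\tau\equiv\tau'$ are injective. The Cantor–Bernstein construction gives a bijection $\gamma=(a,s)\mapsto\gamma'=(a,s')$ from $\tau$ onto $\tau'$ with $|s(i)-s'(i)|\le\alpha(i)$, where $\alpha$ is now the maximum of the two witnesses.

Put $j'=j+\sum_{i<j}\alpha(i)$. Since $d_j(s)\le j$, we have $d_{j'}(s')\ge d_j(s)$, and likewise $d_{j'}(s)\ge d_j(s')$. Identify $I_\gamma$ with $I_{\gamma'}$, which has the same size. Then $q_{j,\gamma}\le q_{j',\gamma'}$ and $q_{j,\gamma'}\le q_{j',\gamma}$. So the identification carries $Z_\tau^0$ onto $Z_{\tau'}^0$ and $1$ to $1$. ∎

We shall use the standard random sign inequality. For finitely many functions $g_n$, the function $\max_n|g_n|$ is dominated by the average of $|\sum_n\pm g_n|$ over all signs. Hence every lattice seminorm $q$ satisfies
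$$q\big(\max_n|g_n|\big)\le\max_{\pm}\,q\Big(\sum_n\pm g_n\Big).\tag{5.2}$$

**Theorem 5.2.** *If $Z_\tau\simeq Z_{\tau'}$, then $A(\tau)=A(\tau')$.*

*Proof.* By Theorem 4.2, $Z_\tau\oplus L_\infty$ is strictly isomorphic to $Z_{\tau'}^0\oplus\mathbb R\oplus L_\infty$. By Lemma 4.1, the summand $\mathbb R$ can be absorbed into $L_\infty$. Taking components, we obtain strict operators
$$U:Z_\tau\to Z_{\tau'}^0,\qquad V:Z_{\tau'}^0\to Z_\tau,\qquad U':Z_\tau\to L_\infty,\qquad V':L_\infty\to Z_\tau$$
with $VU+V'U'=\mathrm{id}$. Here $Z_{\tau'}^0$ carries the two norms inherited from $Z_{\tau'}$. Let $c$ bound the four operator norms.

By symmetry, it suffices to show that each $x\in A(\tau)$ lies in $A(\tau')$. Choose $\beta$ with $\gamma_k=(x|k,\beta|k)\in\tau$ for all $k$. Put
$$J_k=I_{\gamma_k},\qquad \rho_k=\rho_{x|k},\qquad M_i=M_i(k)=\rho_k^{\,k-i}\quad(i\le k).$$
Note that $\rho_k\to\infty$. For $n\in\bigcup_kJ_k$ and $\gamma\in\tau'$, let
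$$B_n=\{t\in I(\tau'):|Ue_n(t)|>1/(4c)\},\qquad y_n=1_{B_n}Ue_n,\qquad b_n(\gamma)=|B_n\cap I_\gamma|.$$
We have $\sum_n|Ue_n|\le c$ pointwise, so each point lies in at most $4c^2$ of the sets $B_n$. Finally, put
$$\bar b_k(\gamma)=\frac1{|J_k|}\sum_{n\in J_k}b_n(\gamma),\qquad \Lambda_k(G)=\frac1{|J_k|}\sum_{n\in J_k}V(y_n1_{I(G)})(n)\quad(G\subset\tau').$$
Each $\Lambda_k$ is finitely additive.

*Step 1. $\liminf_k\Lambda_k(\tau')\ge3/4$.*

For $n\in J_k$,
$$1=(Vy_n)(n)+V(Ue_n-y_n)(n)+(V'U'e_n)(n).$$
The middle term has modulus at most $1/4$. By (5.2), the mean over $J_k$ of the modulus of the last term is at most
$$\max_\pm\,q_0\Big(V'\sum_{n\in J_k}\pm U'e_n\Big).$$
Since $\sum_n|U'e_n|\le c$ almost everywhere, $\sum_{n\in J_k}\|U'e_n\|_1\to0$. As $V'$ is strict, the displayed maximum tends to $0$.

*Step 2. For every $j$ and $\varepsilon>0$ there is $i$ such that, for all large $k$,*
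$$\sum_{n\in F}b_n(\gamma)\le\varepsilon\,m_j(\gamma)\quad\text{whenever }\gamma\in\tau',\ F\subset J_k,\ |F|\le M_i.$$

For $l<i$ we have $m_l(\gamma_k)\ge M_l\ge\rho_kM_i$. Hence $\|1_F\|\le\rho_k^{-1}+2^{-i}$. Put $B=\bigcup_{n\in F}B_n$. By (5.2),
$$q_j(1_B)\le4c\,\max_\pm\,q_j\Big(U\sum_{n\in F}\pm e_n\Big).$$
By (5.1) and strictness of $U$, the right side is less than $\min\{1,\varepsilon/(4c^2)\}$ for a suitable $i$ and all large $k$, uniformly in $F$. Now
$$q_{j,\gamma}(1_B)=\min\Big\{1,\frac{|B\cap I_\gamma|}{m_j(\gamma)}\Big\},\qquad\sum_{n\in F}b_n(\gamma)\le4c^2|B\cap I_\gamma|,$$
and the claim follows.

We record two consequences. Taking singletons gives, for every $j$,
$$\eta_{j,k}:=\sup\{b_n(\gamma)/m_j(\gamma):n\in J_k,\ \gamma\in\tau'\}\to0\quad(k\to\infty).\tag{5.3}$$
Taking $\varepsilon=1$ and averaging over all $F$ with $|F|=M_i$ gives an index $i(j)$ such that, for all large $k$,
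$$M_{i(j)}\,\bar b_k(\gamma)\le m_j(\gamma)\quad\text{for every }\gamma\in\tau'.\tag{5.4}$$

*Step 3. For every $i$ and $\varepsilon>0$ there is $j$ such that, for all large $k$,*
$$|\Lambda_k(G)|\le\varepsilon\quad\text{whenever }G\subset\{\gamma\in\tau':M_i\,\bar b_k(\gamma)\le m_j(\gamma)\}.$$

Put $l=\sum_{t\le i}(1+\beta(t))$. Then $m_l(\gamma_k)=M_{i+1}$ for $k>i$. By (5.1) and strictness of $V$, there are $j$ and $\delta>0$ such that
$$y\in Z^0_{\tau'},\quad\|y\|_\infty\le c,\quad q_j(y)\le c\delta\quad\Longrightarrow\quad q_l(Vy)\le\varepsilon/2.\tag{5.5}$$
Let $k>i$, and let $G$ be as in the claim. For $F\subset J_k$ with $|F|=M_{i+1}$, put
$$G_F=\Big\{\gamma\in G:\sum_{n\in F}b_n(\gamma)\le\delta\,m_j(\gamma)\Big\},\qquad\chi_F=1_{I(G_F)}.$$
Each function $\sum_{n\in F}\pm y_n\chi_F$ is bounded by $c$, and its support meets every $I_\gamma$ in at most $\delta m_j(\gamma)$ points. So (5.5) applies to it, and (5.2) gives
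$$\frac1{|F|}\sum_{n\in F}|V(y_n\chi_F)(n)|\le q_l\Big(\max_{n\in F}|V(y_n\chi_F)|\Big)\le\frac\varepsilon2.$$

Choose a pair $(F,n)$, with $F$ as above and $n\in F$, uniformly at random. Then $n$ is uniform on $J_k$. With $\pi_n=\mathbb E(\chi_F\mid n)$, linearity of $V$ yields
$$\Big|\frac1{|J_k|}\sum_{n\in J_k}V(y_n\pi_n)(n)\Big|\le\frac\varepsilon2.$$
Given $n$, any other point of $J_k$ lies in $F$ with probability at most $M_{i+1}/|J_k|$. Hence, for $\gamma\in G$,
$$\mathbb E\Big(\sum_{n'\in F}b_{n'}(\gamma)\,\Big|\,n\Big)\le b_n(\gamma)+M_{i+1}\bar b_k(\gamma)\le(\eta_{j,k}+\rho_k^{-1})\,m_j(\gamma).$$
Markov's inequality gives $\|\pi_n-1_{I(G)}\|_\infty\le(\eta_{j,k}+\rho_k^{-1})/\delta$. Therefore
$$|\Lambda_k(G)|\le\varepsilon/2+c^2(\eta_{j,k}+\rho_k^{-1})/\delta,$$
and the claim follows from (5.3).

*Step 4. Selection of nodes of $\tau'$.*

Let $j(i)$ be given by Step 3 for $\varepsilon=2^{-i-2}$, and put
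$$G_{k,i}=\{\gamma\in\tau':M_i\,\bar b_k(\gamma)\le m_{j(i)}(\gamma)\}.$$
For fixed $L$ and large $k$, the sets $G_{k,0},\dots,G_{k,L}$ do not cover $\tau'$. Otherwise, making them disjoint and applying Step 3, we would get $|\Lambda_k(\tau')|<1/2$, contrary to Step 1. Letting $L$ grow slowly with $k$, we can choose $\gamma_k'=(a_k,s_k)\in\tau'$ so that, for each $i$, we have $\gamma_k'\notin G_{k,i}$ for all large $k$.

Write $b=\bar b_k(\gamma_k')$ and $m_j=m_j(\gamma_k')$. By this choice and (5.4), for fixed $i,j$ and all large $k$,
$$m_{j(i)}<M_i\,b,\qquad M_{i(j)}\,b\le m_j.\tag{5.6}$$
In particular $b>0$. Put $j_0=j(0)$, $i_0=i(j_0)$, $j_l=j(i_0+l)$ for $l\ge1$, and $i_1=i(j_1)$. For each $l\ge1$ and all large $k$, (5.6) gives
$$\rho_k^{\,l}<\frac{m_{j_0}}{m_{j_l}}=\rho_{a_k}^{\,d_{j_l}(s_k)-d_{j_0}(s_k)},\qquad\frac{m_{j_0}}{m_{j_1}}<\rho_k^{\,i_1}.\tag{5.7}$$

For $l=1$, the exponent of $\rho_{a_k}$ is thus an integer between $1$ and $j_1$. Taking logarithms, we obtain
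$$\frac1{j_1}<\frac{N(a_k)!}{N(x|k)!}<i_1.$$
Since $N(x|k)\to\infty$, this forces $N(a_k)=N(x|k)$, and so $a_k=x|k$, for all large $k$.

Now (5.7) gives $d_{j_l}(s_k)>l$. Hence $s_k(0),\dots,s_k(l)\le j_l$ for all large $k$. A subsequence of $(s_k)$ therefore converges coordinatewise to some $\beta'\in\omega^\omega$. Since $\tau'$ is closed under initial segments, $(x|k,\beta'|k)\in\tau'$ for every $k$. Thus $x\in A(\tau')$. ∎

## 6 On isomorphic classification

We first organize the generating spaces into a Polish space. Let $Q=[0,1]^\omega$, and let $\mathcal L$ be the set of lattice seminorms $p$ on $C(Q)$ with $p(1)=1$. Each of them satisfies $p\le\|\cdot\|_\infty$, so $\mathcal L$ is compact and metrizable under pointwise convergence. The Hausdorff completion $X^p$ of $(C(Q),p)$ is a separable Banach lattice, and the class of $1$ is a nonsupport point of its cone. Let $Z^p$ be the corresponding generating space.

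Every pair $(X,u)$ with $X$ separable and $\|u\|=1$ arises in this way. Indeed, a $\|\cdot\|$-dense sequence in $[0,u]\subset C(K)$ defines a continuous map $\pi:K\to Q$, and we take $p(f)=\|f\circ\pi\|$.

**Lemma 6.1.** i) *The set of pairs $(p,p')$ for which $Z^p$ and $Z^{p'}$ are strictly isomorphic is analytic.*

ii) *The set $\mathcal L_0$ of those $p$ for which $(X^p)^+$ has empty interior is Borel.*

iii) *There is a continuous map $p\mapsto p^+$ on $\mathcal L$ such that $Z^{p^+}$ is strictly isomorphic to $Z^p\oplus L_\infty$.*

*Proof.* Fix a countable dense $\mathbb Q$-linear sublattice $D$ of $C(Q)$ containing $1$. Let $z\in Z^p$, and let $c\ge\|z\|_\infty$ be rational. By truncation, $z$ is the limit in $X^p$ of a sequence in $D$ with supremum norms at most $c$.

i) Consider the following conditions on sequences of maps $T_n,T_n':D\to D$.

- (a) There is an integer $c$ with $\|T_nf\|_\infty\le c\|f\|_\infty$ for all $n$ and all $f\in D$.
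- (b) For $f,g\in D$, the sequence $(T_nf)$ is $p'$-Cauchy and $p'(T_n(f+g)-T_nf-T_ng)\to0$.
- (c) For each rational $\varepsilon>0$ there is a rational $\delta>0$ such that $\limsup_np'(T_nf)\le\varepsilon$ whenever $f\in D$, $\|f\|_\infty\le1$ and $p(f)\le\delta$.
- (d) For $f\in D$, $\limsup_n\limsup_kp(T_k'T_nf-f)=0$.

Impose also the four conditions obtained by interchanging $(T_n,p)$ and $(T_n',p')$. All quantifiers are countable, so the conditions define a Borel subset of $\mathcal L^2\times(D^D)^\omega\times(D^D)^\omega$, where $D$ is discrete.

Under (a)–(c), the map $f\mapsto\lim_nT_nf$ from $D$ into $Z^{p'}$ is additive, hence $\mathbb Q$-linear. It is bounded, and it is uniformly $p$-to-$p'$ continuous on bounded sets. So it induces a strict operator $Z^p\to Z^{p'}$. Condition (d) and its counterpart say that the two induced operators are mutually inverse. Conversely, every strict isomorphism admits such approximations, by the first paragraph. The set in i) is therefore a projection of a Borel set.

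ii) If the cone has interior points, then its nonsupport point $1$ is one of them. This happens if and only if there is a rational $\delta>0$ such that $p((|f|-1)^+)=0$ for all $f\in D$ with $p(f)<\delta$.

iii) Write $Q=[0,1]\times Q$ and put
$$p^+(f)=\tfrac12\,p(f(0,\cdot))+\tfrac12\int_0^1|f(1,t,0,0,\dots)|\,dt.$$
By Tietze's theorem, $X^{p^+}$ is $X^p\oplus L_1$, with $1$ corresponding to $(1,1)$. ∎

**Theorem 6.2 (Classification theorem).** *The relation $Z^p\simeq Z^{p'}$ is a complete analytic equivalence relation on $\mathcal L$. Every analytic equivalence relation is reduced to it by a Borel map whose values code lattices of the form $X_\tau$.*

*Proof.* If $p\notin\mathcal L_0$, then $Z^p=X^p$ is separable and its two norms are equivalent. Every isomorphism between two such spaces is strict. If $p\in\mathcal L_0$, then $Z^p$ is nonseparable by Corollary 3.4 i). Hence, by Theorem 4.2, $Z^p\simeq Z^{p'}$ if and only if one of the following holds:

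- $Z^p$ and $Z^{p'}$ are strictly isomorphic;
- $p,p'\in\mathcal L_0$, and $Z^{p^+}$ and $Z^{(p')^+}$ are strictly isomorphic.

By Lemma 6.1, the relation is analytic.

Enumerate $I(\Gamma)=\{t_0,t_1,\dots\}$ without repetition. For $f\in C(Q)$ put $\hat f(t_i)=f(\delta_i)$, where $\delta_i\in Q$ is the $i$-th unit vector. Since $\delta_i\to0$, the function $\hat f-f(0)1$ vanishes at infinity. So, for every infinite tree $\tau$, the restrictions of the functions $\hat f$ to $I(\tau)$ lie in $X_\tau$. They include $1$ and all the unit vectors, so they are dense. Thus
$$p_\tau(f)=\sup_{\gamma\in\tau}\|\hat f\|_\gamma$$
defines a Borel map $\tau\mapsto p_\tau\in\mathcal L$ with $X^{p_\tau}=X_\tau$ and $Z^{p_\tau}=Z_\tau$.

Let $E$ be an analytic equivalence relation, and take $x\mapsto\tau_x$ from Theorem 2.3. If $xEy$, then $Z_{\tau_x}\cong Z_{\tau_y}$ by Lemma 5.1. Otherwise $Z_{\tau_x}\not\simeq Z_{\tau_y}$ by Theorem 5.2. So $x\mapsto p_{\tau_x}$ is the required reduction. ∎

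**Corollary 6.3.** *The generating spaces of separable Banach lattices fall into exactly $2^{\aleph_0}$ isomorphism classes. Their isomorphism relation is Borel bireducible with isomorphism of separable Banach spaces. It is not Borel reducible to the orbit relation of any Borel action of a Polish group.*

*Proof.* Equality on $\{0,1\}^\omega$ reduces to the relation, and $|\mathcal L|\le2^{\aleph_0}$. Isomorphism of separable Banach spaces is complete analytic by [7]. A complete analytic equivalence relation reduces to no such orbit relation, by [9]. ∎

**Remark 6.4.** The space $Z_\tau^0$ is $c_{0,\mathcal I}$ for the $F_{\sigma\delta}$ ideal $\mathcal I=\{B\subset I(\tau):1_B\in Z_\tau^0\}$. The proof of Lemma 5.1 gives $Z^0_\tau\cong Z^0_{\tau'}$ when $\tau\equiv\tau'$. Also, $Z^0_\tau\simeq Z^0_{\tau'}$ implies $Z_\tau\simeq Z_{\tau'}$. So every analytic equivalence relation also reduces to the isomorphism problem for the spaces $c_{0,\mathcal I}$ raised in [13].

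## References

1. F. Albiac, N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.
2. A. Avilés, G. Martínez-Cervantes, A. Rueda Zoca, P. Tradacete, Compact spaces associated to separable Banach lattices, arXiv:2208.03065.
3. C. Bessaga, Some remarks on Dragilev's theorem, *Studia Math.* 31 (1968), 307–318.
4. L. Cheng, W. Mao, Theory of generating spaces of convex sets and their applications to solvability of convex programs in Banach spaces, arXiv:2210.09596.
5. J. B. Conway, The strict topology and compactness in the space of measures. II, *Trans. Amer. Math. Soc.* 126 (1967), 474–486.
6. J. Diestel, J. J. Uhl, *Vector Measures*, Amer. Math. Soc., 1977.
7. V. Ferenczi, A. Louveau, C. Rosendal, The complexity of classifying separable Banach spaces up to isomorphism, *J. London Math. Soc.* 79 (2009), 323–345. Numbering as in arXiv:math/0610289.
8. A. Grothendieck, Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$, *Canad. J. Math.* 5 (1953), 129–173.
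9. A. S. Kechris, A. Louveau, The classification of hypersmooth Borel equivalence relations, *J. Amer. Math. Soc.* 10 (1997), 215–242.
10. P. Leonetti, Continuous projections onto ideal convergent sequences, arXiv:1811.08206.
11. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
12. A. Louveau, B. Veličković, A note on Borel equivalence relations, *Proc. Amer. Math. Soc.* 120 (1994), 255–259.
13. M. A. Rincón-Villamizar, C. Uzcátegui Aylwin, Banach spaces of $\mathcal I$-convergent sequences, arXiv:2309.08076.
14. H. P. Rosenthal, On relatively disjoint families of measures, with some applications to Banach space theory, *Studia Math.* 37 (1970), 13–36.
15. H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.
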